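# Tight Bounds on the Number of Shifts for Computing the Minimum Eigenvalue of a Positive Definite Toeplitz Matrix from Inertia and Secular Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods for the minimum eigenvalue of a symmetric positive definite Toeplitz matrix of order $n$. At each shift they receive the exact inertia, and the numerator and denominator of the secular function with two derivatives. Their optimal worst case number of shifts is determined up to a constant factor for every order, accuracy and spectral gap. A safeguarded form of the projection method of Mackens and Voss attains it, unless interpolating the whole characteristic polynomial is cheaper. For a fixed relative gap and relative error $1/n$ the answer is $\Theta(\sqrt{\log n})$.

We also treat general symmetric matrices with $\lambda_1\in[1,2]$ and $\lambda_2\ge3$, and randomized methods that receive the inertia and solve for a fixed number $s\ge2$ of arbitrary right hand sides per shift. Here the optimal number of shifts for up to $n$ bits is determined to within an additive constant.

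**Keywords.** Toeplitz matrix, eigenvalue problem, projection method, inertia, lower bounds

## 1 Introduction

In this paper we determine how many shifts a secular equation method needs to compute the smallest eigenvalue $\lambda_1$ of a symmetric positive definite Toeplitz matrix $\boldsymbol T$ of order $n$. This eigenvalue is the noise level in Pisarenko's frequency estimator [14]. Every shift costs one Yule–Walker solve, so the number of shifts governs the total work.

Cybenko and Van Loan [5] use bisection to get between the first root and the first pole of the secular function, and then apply Newton's method. Mackens and Voss accelerated this by rational interpolation [8]. In [9] they recognized the interpolation as a projection, kept all earlier solutions in the search space, and proved global and at least cubic convergence. Other methods work with the characteristic polynomial [10], [11] or with its even and odd factors [12]. An order of convergence does not tell how long the initial phase lasts, and the efficiency of that phase is supported in [9] by experiments only. Nor does it tell whether the same data could be used much better.

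We answer both questions. Let $b$ be the required number of correct bits, let the relative gap $(\lambda_2-\lambda_1)/\lambda_1$ be at least $2^{-g}$, and put

$$L:=\log n,\qquad \psi(x):=\frac{x}{\log(2+x/L)},$$

where $\log$ is the binary logarithm. Consider deterministic methods in exact arithmetic that use the inertia and the scalar data specified in Section 2. Their optimal worst case number of shifts is, up to absolute constant factors,

$$\min\bigl\{\,n,\ \ \psi(b)+\log L,\ \ \psi(g)+\sqrt L+\log b\,\bigr\}. \tag{1}$$

Table 1 shows some special cases.

| gap | accuracy | bisection | optimal order |
|---|---|---|---|
| fixed | $b=\log n$ | $\log n$ | $\sqrt{\log n}$ |
| arbitrary | $b$ fixed | $\log\log n$ | $\log\log n$ |
| arbitrary | $b=\log n$ | $\log n$ | $\log n$ |
| arbitrary | $\log^2n\le b\le n$ | $b$ | $b/\log b$ |

Tab. 1. Order of the worst case number of shifts

The term $\sqrt{\log n}$ comes from the memory of the projection method. Each shift contributes its squared distance from $\lambda_1$ as a factor to the error bound of the Ritz value. After $k$ bisection steps the product of these factors is about $2^{-k^2}$.

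This term persists for far more powerful methods. Consider general symmetric matrices with $\lambda_1\in[1,2]$ and $\lambda_2\ge3$. Allow randomization, and let each shift provide the inertia as well as solves and products with a fixed number $s\ge2$ of arbitrary vectors. For $1\le b\le n$ we show that the optimal number of shifts is

$$\min\{\,b,\ k_*+\log_3^+(b/k_*)\,\}+O(1),\qquad k_*:=\sqrt{\tfrac12\log n}. \tag{2}$$

Thus both the length of the initial phase and the cubic rate after it are properties of the problem.

Several related complexity results are known.

- Brent, Winograd and Wolfe [2] showed that three is the best local order for analytic scalar equations when all past values and first derivatives may be used.
- Louis and Vempala [7] find the extreme root of a real-rooted polynomial from $O(b\log n)$ values, without inertia.
- Wang, Chen and Xia [16] obtained the minimax error $\exp(-k\ln k+O(k))$ after $k$ queries for concave functions with slopes in a fixed range. The last line of Table 1 is an analogue. Its proof shares two ideas with theirs: summing successive error ratios, and dividing the adversary's resources among the queries. Here, however, the hard functions must be characteristic polynomials, and the dependence on their degree is the main issue.
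- With matrix–vector products alone, finding an extreme eigenvector takes order $\log n$ steps even at a fixed gap (Simchowitz, El Alaoui and Recht [15]).

To our knowledge neither (1) nor (2) has been obtained before.

Section 2 recalls the projection method and states the main theorem. Section 3 contains the algorithm and its global analysis, and Section 4 the lower bounds for Toeplitz matrices. In Section 5 we prove (2). We close with remarks on the scope of the results.

## 2 The projection method and the cost model

Let $n\ge2$, let $t_0$ be the diagonal entry of $\boldsymbol T$, and let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues. The leading and the trailing principal submatrix of order $n-1$ coincide. We call this matrix $\boldsymbol G$ and its smallest eigenvalue $\omega_1$, so that $\lambda_1\le\omega_1\le\lambda_2$. Put

$$p(\mu):=\det(\boldsymbol T-\mu\boldsymbol I),\qquad p_G(\mu):=\det(\boldsymbol G-\mu\boldsymbol I),\qquad \boldsymbol v(\mu):=(\boldsymbol T-\mu\boldsymbol I)^{-1}\boldsymbol e^1 .$$

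If $w_i$ are the squared first components of orthonormal eigenvectors, then

$$h(\mu):=(\boldsymbol e^1)^T\boldsymbol v(\mu)=\frac{p_G(\mu)}{p(\mu)}=\sum_{i=1}^n\frac{w_i}{\lambda_i-\mu}. \tag{3}$$

The secular function of [5], [8], [9] is $-1/h$. In our scaling, Lemma 2 of [9] reads

$$\boldsymbol v(\mu)^T\boldsymbol v(\nu)=h[\mu,\nu],\qquad \boldsymbol v(\mu)^T\boldsymbol T\boldsymbol v(\nu)=h(\mu)+\nu\,h[\mu,\nu],$$

where $h[\mu,\nu]$ is the divided difference and $h[\mu,\mu]=h'(\mu)$. Hence $h$ and $h'$ at $\mu_1,\dots,\mu_k$ determine the minimum $\theta$ of the Rayleigh quotient on $\operatorname{span}\{\boldsymbol v(\mu_1),\dots,\boldsymbol v(\mu_k)\}$. This Ritz value is the approximation used by the projection method.

A *step* with shift $\mu\in\mathbb R$ returns the inertia of $\boldsymbol T-\mu\boldsymbol I$ and the values of $p,p',p'',p_G,p_G',p_G''$ at $\mu$. Except at finitely many shifts, Durbin's algorithm and its first two derivatives with respect to $\mu$ supply these data in $O(n^2)$ operations.

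A *method* knows $n$, $t_0$ and the parameters $g,b$. It chooses each shift deterministically from the earlier answers, and it may use unlimited memory and arithmetic. For $g,b\ge1$ let $N(n,g,b)$ be the least number of steps in which some method finds $\hat\lambda$ with

$$|\hat\lambda-\lambda_1|\le2^{-b}\lambda_1$$

for every real symmetric positive definite Toeplitz matrix of order $n$ satisfying

$$\lambda_2\ge(1+2^{-g})\lambda_1 . \tag{4}$$

No bound on the condition number is assumed. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 1:** *For all $n\ge2$ and $g,b\ge1$, the quotient of $N(n,g,b)$ and the expression (1) lies between two positive absolute constants.*

The proof occupies the next two sections. We use freely that $\psi$ is increasing, that $\psi(x)\le x$, that $\psi(ax)\le a\psi(x)$ for $a\ge1$, and that

$$ck\le\psi\bigl(k\log(2+k/L)\bigr)\le k .$$

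## 3 A projection method with a global step bound

We begin with an error bound to which every shift near $\lambda_1$ contributes. It does not matter on which side of $\lambda_1$ or $\omega_1$ the shift lies.

**Lemma 2:** *Let $\lambda_1<\omega_1$ and $0<\delta\le\lambda_2-\lambda_1$. Suppose that the search space contains $\boldsymbol v(\mu_1),\dots,\boldsymbol v(\mu_k)$, where $k\ge1$, the shifts are distinct, and $0<|\mu_j-\lambda_1|\le\delta/2$. Then*

$$0\le\theta-\lambda_1\le\frac{\delta^2}{\omega_1-\lambda_1}\prod_{j=1}^k\Bigl(\frac{2|\mu_j-\lambda_1|}{\delta}\Bigr)^2 .$$

**Proof:** For $\mu\in(\lambda_1,\omega_1)$ we have $p(\mu)<0<p_G(\mu)$. By (3),

$$\sum_{i\ge2}\frac{w_i}{\lambda_i-\lambda_1}\le\sum_{i\ge2}\frac{w_i}{\lambda_i-\mu}<\frac{w_1}{\mu-\lambda_1}.$$

Thus $w_1>0$, and the left hand side is at most $w_1/(\omega_1-\lambda_1)$.

By partial fractions the search space contains $\prod_j(\boldsymbol T-\mu_j\boldsymbol I)^{-1}\boldsymbol e^1$. The Rayleigh quotient of this vector gives

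$$\theta-\lambda_1\le\sum_{i\ge2}\frac{w_i}{w_1}(\lambda_i-\lambda_1)\prod_{j=1}^k\frac{(\lambda_1-\mu_j)^2}{(\lambda_i-\mu_j)^2}.$$

For $i\ge2$ we have $\lambda_i-\mu_j\ge(\lambda_i-\lambda_1)/2$ and $(\lambda_i-\lambda_1)^{2-2k}\le\delta^{2-2k}$. Inserting these inequalities and the first estimate proves the claim. ∎

The Toeplitz structure controls the remaining factor.

**Lemma 3:** $\ \omega_1-\lambda_1\ge(\lambda_2-\lambda_1)/n^2$.

**Proof:** Take a unit eigenvector of $\boldsymbol G$ for $\omega_1$. Append a zero to obtain $\boldsymbol a$, and prepend a zero to obtain $\boldsymbol a'$. The semidefinite form of $\boldsymbol T-\lambda_1\boldsymbol I$ has the value $\omega_1-\lambda_1$ at both vectors. Moreover $|\boldsymbol a^T\boldsymbol a'|\le\cos(\pi/n)$, which is the norm of $\operatorname{tridiag}(\frac12,0,\frac12)$ of order $n-1$. So for $\boldsymbol z=\alpha\boldsymbol a+\beta\boldsymbol a'$,

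$$\boldsymbol z^T(\boldsymbol T-\lambda_1\boldsymbol I)\boldsymbol z\le2(\alpha^2+\beta^2)(\omega_1-\lambda_1),$$

$$\|\boldsymbol z\|_2^2\ge\bigl(1-\cos\tfrac\pi n\bigr)(\alpha^2+\beta^2)\ge\frac{2(\alpha^2+\beta^2)}{n^2}.$$

Apply the minmax principle to this two dimensional space. ∎

The algorithm maintains an interval $[\ell,u]$ containing $\lambda_1$. To *test* $\mu\in(\ell,u)$ means to perform a step at $\mu$ and, according to the inertia, to replace $\ell$ by $\mu$ if $\mu\le\lambda_1$ and $u$ by $\mu$ if $\mu\ge\lambda_1$. A test of a number outside $(\ell,u)$ is skipped. Tested shifts are therefore distinct. With $\varepsilon:=2^{-b}$, the algorithm stops and returns $\ell$ as soon as $\ell\ge(1-\varepsilon)u$.

*Start.* Perform a step at $0$ and set $u:=h(0)/h'(0)$ and $\ell:=u/n$. While $u>2\ell$, test $\sqrt{\ell u}$.

*Round* $j=1,2,\dots$:

(i) Let $W_j:=u-\ell$ and perform a step at $\mu:=\ell-W_j$. With $S:=-p'/p$ set
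$$u:=\min\{u,\ \mu+S(\mu)/S'(\mu)\}.$$
Test $u-\sigma_jW_j$, where $\sigma_j:=\min\{1,64L/j\}$.

(ii) Test $(\ell+u)/2$.

(iii) Compute the Ritz value $\theta$ from all shifts used so far that are not eigenvalues of $\boldsymbol T$. Set $u:=\min\{u,\theta\}$ and test $(1-\varepsilon)u$.

Parts (ii) and (iii) are the complete projection variant of [9], with a compulsory bisection step and a built-in stopping test. Part (i) is needed only for extremely small gaps. It verifies a predicted subinterval, in the spirit of Abbott's interval refinement [1]. The algorithm does not use $g$.

**Theorem 4:** *For every symmetric positive definite Toeplitz matrix the algorithm encloses $\lambda_1$ with relative error at most $2^{-b}$ in at most $C(\psi(b)+\log L)$ steps. Under (4) it needs at most $C(\psi(g)+\sqrt L+\log b)$ steps.*

*If part (i) is omitted, only the inertia, $h$ and $h'$ are used, and under (4) at most $C(g+\sqrt L+\log b)$ steps are needed.*

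**Proof:** *The start.* The first $u$ is the Rayleigh quotient of $\boldsymbol v(0)$. The Gohberg–Semencul formula [6] states that $h(0)\boldsymbol T^{-1}=\boldsymbol Y\boldsymbol Y^T-\boldsymbol Z\boldsymbol Z^T$ with lower triangular Toeplitz matrices $\boldsymbol Y,\boldsymbol Z$, where $\boldsymbol Y$ has first column $\boldsymbol v(0)$. Hence

$$1/\lambda_1\le\|\boldsymbol v(0)\|_1^2/h(0)\le n\,h'(0)/h(0),$$

and the first interval contains $\lambda_1$. After at most $\lceil\log L\rceil$ tests we have $u\le2\ell$. So $W_1\le\lambda_1$, and (ii) gives $W_{j+1}\le W_j/2$. A round has at most four steps.

*The bound without a gap.* Put $z_i:=\lambda_i-\lambda_1$, and for $\tau>0$ define

$$\Phi(\tau):=\sum_i\frac{\tau}{z_i+\tau},\qquad \kappa(\tau):=\frac{\tau\Phi'(\tau)}{\Phi(\tau)}=\frac{\sum_iz_i(z_i+\tau)^{-2}}{\sum_i(z_i+\tau)^{-1}}\in[0,1).$$

Since $S(\mu)=\sum_i(\lambda_i-\mu)^{-1}$, we obtain for $\mu=\lambda_1-\tau$

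$$\mu+\frac{S(\mu)}{S'(\mu)}-\lambda_1=\frac{\tau\,\kappa(\tau)}{1-\kappa(\tau)}\ge0. \tag{5}$$

Thus (i) preserves the enclosure. In round $j$ we have $\tau=\tau_j\in[W_j,2W_j]$. Call the round *successful* if $\kappa(\tau_j)\le\sigma_j/4$. Then (5) is less than $\sigma_jW_j$, so (i) leaves an interval of length at most $\sigma_jW_j$.

The quotient defining $\kappa$ shows that $\kappa(\tau)\ge\kappa(\tau_j)/4$ on $[W_j/2,W_j]$. These intervals do not overlap. Since $1\le\Phi\le n$, we have $\int_0^\infty\kappa(\tau)\,d\tau/\tau\le\ln n$, and therefore

$$\sum_j\kappa(\tau_j)\le4L .$$

Suppose that $k\ge128L$ rounds have been completed. An unsuccessful round with $k/2<j\le k$ has $\kappa(\tau_j)>16L/k$, so there are fewer than $k/4$ of them. At least $k/4$ rounds in this range are therefore successful, and each has $\sigma_j\le128L/k$. Including the bisection steps, we get for every $k$

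$$W_{k+1}\le\lambda_1\,2^{-k}\min\{1,128L/k\}^{k/4}\le\lambda_1(2+k/L)^{-k/8}. \tag{6}$$

The algorithm has stopped once $u-\ell\le\varepsilon\lambda_1$. This proves the first bound.

*The bound with a gap.* Let $\delta:=2^{-g}\lambda_1$. By (6) we have $u-\ell\le\delta/2$ after $C\psi(g)$ rounds. Without (i) this holds after $Cg$ rounds. Define

$$\Delta:=2n^2\prod_\mu\bigl(2|\mu-\lambda_1|/\delta\bigr)^2,$$

where the product runs over the shifts tested from then on. No factor in the product exceeds one. As soon as the product is nonempty, Lemmas 2 and 3 give

$$2(\theta-\lambda_1)/\delta\le\Delta. \tag{7}$$

The $i$th of the following midpoints satisfies $2|\mu-\lambda_1|/\delta\le2^{-i}$. After $i$ further rounds, therefore, $\Delta\le2n^22^{-i(i+1)}$. This is at most $1/2$ for $i\ge\sqrt{2L+2}$.

If (iii) does not stop the algorithm, its shift lies between $\lambda_1$ and $\theta$. By (7) it replaces $\Delta$ by at most $\Delta^3$. Hence $\Delta\le\varepsilon$ after another $\lceil\log_3b\rceil$ rounds. In the next execution of (iii) we have $u\le(1+\varepsilon)\lambda_1$. Then $(1-\varepsilon)u<\lambda_1$, and the algorithm stops. ∎

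## 4 Lower bounds for Toeplitz matrices

The hard matrices are circulants. The eigenvalues of a real symmetric circulant can be prescribed freely, except that those belonging to the frequencies $j$ and $n-j$ must agree. So any $n$ positive numbers, among which at most two values have odd multiplicity, form the spectrum of a symmetric positive definite Toeplitz matrix.

The resolvent of a circulant has constant diagonal, so $p_G=-p'/n$. The answer to a step at $\mu$ is therefore determined by $p$ modulo $(x-\mu)^4$ and by the numbers of zeros of $p$ below and at $\mu$. The entry $t_0$ is determined by the sum of the zeros.

Our adversary keeps a polynomial $p$ with $n$ positive zeros and answers according to it. Before each answer it moves some zeros. The following lemma shows how to do so without contradicting earlier answers.

**Lemma 5:** *Let $Q(x):=\prod_{a=1}^j(x-\mu_a)^4$ and $m\ge4j$. Among the zeros of $p$ select $r$ zeros located at $y$, and $r_i\ge1$ zeros located at $x_i$ for $i=0,\dots,m$. Keep all other zeros fixed. Let $y$ move, and let the $x_i$ follow according to*

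$$\frac{dx_i}{dy}=-\frac r{r_i}\,\frac{Q(x_i)}{Q(y)}\prod_{l\ne i}\frac{y-x_l}{x_i-x_l}. \tag{8}$$

*As long as $y,x_0,\dots,x_m$ are distinct and $Q(y)\ne0$, neither the sum of the zeros nor the answers at $\mu_1,\dots,\mu_j$ change.*

**Proof:** Let $R(x):=\prod_i(x-x_i)$ and

$$Z(x):=\frac{r\,Q(x)R(y)}{Q(y)R(x)(x-y)} .$$

This function is $O(x^{-2})$ at infinity. Its residue at $y$ is $r$, and by (8) its residue at $x_i$ is $r_i\,dx_i/dy$. The residues add up to zero, so the sum of the zeros is constant.

The partial fraction expansion of $Z$ shows that $\partial p/\partial y=-Zp$. As $R(x)(x-y)$ divides $p$, this is a polynomial multiple of $Q$. Hence $p$ is constant modulo $Q$.

Finally, the right hand side of (8) vanishes when $x_i=\mu_a$. By uniqueness of solutions, no $x_i$ reaches or leaves a shift. So the inertias do not change. ∎

Clearly $N\ge1$, because $t_0$ alone does not determine $\lambda_1$ up to a constant factor. In the next two proofs we fix a correct method with exactly $k\ge1$ steps. The first adversary hides one well separated eigenvalue.

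**Lemma 6:** *For all $g,b\ge1$,*

$$N(n,g,b)\ge c\max\bigl\{\min\{b,\sqrt L\},\ \min\{n,\log b\},\ \log L\bigr\}.$$

**Proof:** We may assume $k\le n/100$. Write $\mu_{k+1}$ for the output of the method. Let $m:=4k$. Start with a simple zero $y\in(0,2]$ and with zeros $x_i=4+i/m$, $0\le i\le m$, of a common even multiplicity at least $cn/k$. Put the remaining zeros at $6$.

On receiving $\mu_j$, $j\le k+1$, the adversary moves $y$ within $(0,2]$, using Lemma 5 for $\mu_1,\dots,\mu_{j-1}$. Suppose that this move has length at most $W_j$. Suppose also that afterwards $y$ always stays at distance at least $d_j$ from $\mu_j$, where $0<d_j\le1$.

While every $x_i$ is within $1/(4m)$ of its initial position, we have

$$\prod_{l\ne i}\Bigl|\frac{y-x_l}{x_i-x_l}\Bigr|\le\frac{(12m)^m}{i!\,(m-i)!}\le(24e)^m,\qquad\Bigl|\frac{x_i-\mu_a}{y-\mu_a}\Bigr|\le\frac7{d_a}.$$

So the $j$th move displaces $x_i$ by at most $n^{-1}C^kW_j\prod_{a<j}d_a^{-4}$. Consequently there is an absolute constant $C_1\ge1$ such that the total displacement stays below $1/(4m)$ whenever

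$$W_j\prod_{a<j}d_a^{-4}\le n\,C_1^{-k}\qquad(j=1,\dots,k+1). \tag{9}$$

In that case all moves can be carried out. The final polynomial belongs to a circulant that satisfies (4), has $\lambda_1=y$, and agrees with all answers.

The basic strategy starts at $y=3/2$ and moves $y$ away from $\mu_j$ by exactly $W_j$. If $W_1\le1/4$ and $W_{j+1}\le W_j/4$, then $y$ stays in $[1,2]$ and we may take $d_j=W_j/2$. The final error is at least $W_{k+1}$. So if (9) holds, correctness requires $W_{k+1}\le2^{1-b}$. We use this strategy in three ways.

(a) Take $W_j=4^{-j}$. The left hand side of (9) is at most $2^{4k(k+2)}$. If (9) fails, then $k\ge c\sqrt L$. If it holds, then $b\le2k+3$.

(b) Take $W_j=B^{-5^{j-1}}$ with $B:=(16C_1)^k$. The left hand side of (9) equals $16^{j-1}/B$, so (9) holds. Hence $b\le1+5^k\log B$, which gives $\log b\le Ck$.

(c) Apply the moves of (a) to a variable $z\in[1,2]$, and set $y:=2^{J(z-2)}$ with $J:=4^{k+2}$. Positive shifts are transformed in the same way, and nonpositive shifts correspond to $z=-\infty$. After the $j$th move $\mu_j$ stays outside $(y/4,4y)$. We may therefore take $d_j=2^{-J-1}$, and every move of $y$ has length at most one. If (9) held, the output would have relative error at least $3/4$. So (9) fails, and $2^{4k(J+1)}C_1^k>n$. This gives $k\ge c\log L$. ∎

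The second adversary builds a nested cluster. Here a loss of $C^k$ in (8) would be too large. We avoid it by assigning to every shift its own compensating zeros, placed at the scale of that shift.

**Lemma 7:** $\ N(n,g,b)\ge c\min\{n,\psi(b),\psi(g)\}$.

**Proof:** We may assume that $n$ is large and $k\le n/100$. Put

$$\varphi:=\begin{cases}\min\{1/16,\ L/(64k)\}&\text{if }k\le\sqrt n,\\ 1/(16k)&\text{if }k>\sqrt n,\end{cases}\qquad W_j:=(c_0\varphi)^j,$$

where $c_0$ is a small absolute constant. In both cases $\log(1/\varphi)\le C\log(2+k/L)$.

*The construction.* Start with a *cluster* of $M_0$ zeros at $3/2$, where $M_0$ is odd and $n/3\le M_0<n/3+2$. Put $M_0+1$ zeros at $x_0=4$ and call them generation $0$. Put the remaining zeros at $6$.

On receiving $\mu_j$ the adversary carries out stage $j$.

1. It moves the cluster away from $\mu_j$ by $W_j$, to a point $y_j$.
2. It detaches four groups of $2\lceil\varphi M_{j-1}\rceil$ zeros from the cluster and moves them, one after another, to $y_j+lW_j/30$, $l=1,\dots,4$. These groups form generation $j$, and $M_j$ zeros remain in the cluster.
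3. It answers the step at $\mu_j$.

All five moves use Lemma 5 for $\mu_1,\dots,\mu_{j-1}$, with the $4(j-1)+1$ groups of the generations $0,\dots,j-1$ as the points $x_i$. The cluster is never exhausted, because $M_j\ge(1-8\varphi)M_{j-1}-8$ implies

$$M_j\ge2^{-16\varphi k}\,n/3-8k>0\qquad(j\le k).$$

In a final stage $k+1$, a single zero is detached from the cluster and moved to the left by $2W_{k+1}$, again by Lemma 5. The moves of any stage $j$ have total length at most $2W_j$.

*All moves are possible.* We claim that each group of generation $i$ stays within $W_i/120$ of the place where it was put. By continuity it suffices to prove a strictly smaller bound as long as the claim holds.

Consider a move in stage $j$, with moving point $y$. For $1\le a<j$ and small $c_0$ we have $|y-y_a|\le4W_{a+1}\le W_a/120$. Hence, for every group $x'$ of generation $a$,

$$W_a/60\le|y-x'|\le W_a/6,\qquad|y-\mu_a|\ge W_a/2. \tag{10}$$

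Distinct groups of generation $a$ are at least $W_a/60$ apart.

Fix a group $x$ of generation $i<j$ and let $D:=|x-y|$. Apart from the quotient of multiplicities, the modulus of (8) is the product of the numbers

$$F_a:=\Bigl|\frac{x-\mu_a}{y-\mu_a}\Bigr|^4\prod_{\substack{x'\text{ in generation }a\\ x'\ne x}}\Bigl|\frac{y-x'}{x-x'}\Bigr|,\qquad1\le a<j,$$

and, if $i\ge1$, of the factor $|y-x_0|/|x-x_0|\le2$.

If $1\le a\le i$, then $D\le W_i/6$ and $|x-x'|\ge W_a/120$. Each of the at most eight quotients in $F_a$ is then at most $1+20W_i/W_a$. As $\sum_{a\le i}W_i/W_a\le2$, the product of these $F_a$ is bounded by an absolute constant.

If $a>i$, then $D\ge W_a$ and $|x-x'|\ge D/2$. From (10) we get

$$F_a\le\Bigl(\frac{3D}{W_a}\Bigr)^4\Bigl(\frac{W_a}{3D}\Bigr)^4=1 .$$

The quotient of multiplicities is at most $1/\varphi$. Therefore $|dx/dy|\le C/\varphi$, with $C$ independent of $c_0$. The total displacement of $x$ is at most

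$$\frac C\varphi\sum_{j>i}2W_j\le4Cc_0W_i<\frac{W_i}{120}$$

if $c_0$ is small enough. This proves the claim, and with it the hypotheses of Lemma 5.

*Conclusion.* Take the two polynomials at the middle and at the end of the final move. Since $M_k$ is odd, both belong to real symmetric circulants. Both agree with all answers. Their smallest zeros are simple, lie in $[1,2]$, differ by $W_{k+1}$, and are at least $W_{k+1}$ away from the other zeros.

If $W_{k+1}>4\cdot2^{-\min\{b,g\}}$, then both matrices satisfy (4) and no output is correct for both. Hence

$$\min\{b,g\}\le2+(k+1)\log\frac1{c_0\varphi}\le Ck\log(2+k/L).$$

Applying $\psi$ completes the proof. ∎

**Proof of Theorem 1:** The upper bound follows from Theorem 4 and the fact that $n$ values determine $p$. For the lower bound put $U:=\min\{n,\psi(b)\}$. The expression (1) is at most

$$\log L+\min\{U,\psi(g)\}+\min\{U,\sqrt L\}+\min\{U,\log b\}.$$

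By Lemmas 6 and 7, each of the four terms is at most $C\,N(n,g,b)$. ∎

## 5 Arbitrary right hand sides and randomized methods

We now drop the Toeplitz structure and let the method see whole vectors. Let $\mathcal A_n$ be the class of real symmetric matrices of order $n$ with $\lambda_1\in[1,2]$ and $\lambda_2\ge3$.

In a *block step* of width $s$ the method chooses $\mu\in\mathbb R$ and $\boldsymbol X\in\mathbb R^{(n,s)}$. It receives the inertia of $\boldsymbol A-\mu\boldsymbol I$, the product $\boldsymbol A\boldsymbol X$ and, unless $\mu$ is an eigenvalue, $(\boldsymbol A-\mu\boldsymbol I)^{-1}\boldsymbol X$. Its choices may be any measurable functions of earlier answers and of random numbers.

A method *computes $b$ bits* if, for every $\boldsymbol A\in\mathcal A_n$, its error is at most $2^{-b}$ with probability at least $2/3$. With $k_*=\sqrt{L/2}$ and $\log_3^+:=\max\{\log_3,0\}$ put

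$$K(n,b):=\min\{\,b,\ k_*+\log_3^+(b/k_*)\,\}.$$

The upper bound combines bisection with a two-sided form of the Rayleigh quotient iteration (for the latter iteration see [13]). Using two independent starting vectors makes the unwanted components cancel.

**Theorem 8:** *For $n\ge2$ and $b\ge1$ there is a method that computes $b$ bits in at most $K(n,b)+C$ block steps of width two.*

**Proof:** Bisection needs at most $\lceil b\rceil$ steps. For the other bound take independent standard Gaussian vectors $\boldsymbol x^0,\boldsymbol y^0$ and shifts in $[1,2]$. Stop if a shift equals $\lambda_1$. Otherwise put

$$(\boldsymbol x^j,\boldsymbol y^j):=(\boldsymbol A-\mu_j\boldsymbol I)^{-1}(\boldsymbol x^{j-1},\boldsymbol y^{j-1}),\qquad\theta_j:=\frac{(\boldsymbol x^j)^T\boldsymbol A\boldsymbol y^j}{(\boldsymbol x^j)^T\boldsymbol y^j}.$$

No extra step is needed for $\theta_j$, since $\boldsymbol A\boldsymbol x^j=\boldsymbol x^{j-1}+\mu_j\boldsymbol x^j$.

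Let $\gamma_i$ be the product of the $i$th coordinates of $\boldsymbol x^0$ and $\boldsymbol y^0$ in an orthonormal eigenbasis. The $\gamma_i$ are independent, with mean zero and variance one. By Kolmogorov's maximal inequality there is a constant $C_2$ such that, with probability at least $2/3$,

$$\max_l\Bigl|\sum_{i=2}^l\gamma_i\Bigr|\le C_2\sqrt n\,|\gamma_1| .$$

Assume this event. With $\rho(x):=\prod_{a\le j}(x-\mu_a)^{-2}$ we have

$$\theta_j-\lambda_1=\frac{\sum_{i\ge2}\gamma_i(\lambda_i-\lambda_1)\rho(\lambda_i)}{\gamma_1\rho(\lambda_1)+\sum_{i\ge2}\gamma_i\rho(\lambda_i)} .$$

On $[3,\infty)$ the functions $\rho(x)$ and $(x-\lambda_1)\rho(x)$ are positive, nonincreasing, and at most $1$ and $2$, respectively. Summation by parts therefore shows, for any choice of the shifts, that

$$|\theta_j-\lambda_1|\le\Delta_j:=4C_2\sqrt n\prod_{a\le j}(\mu_a-\lambda_1)^2\qquad\text{whenever }\Delta_j\le1 .$$

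Choose the first shifts by bisection. Then $\Delta_j\le4C_2\,2^{k_*^2-j(j+1)}$, which is at most $2^{-k_*}$ after $k_*+C$ steps. From then on let $\mu_{j+1}$ be the point of $[1,2]$ nearest to $\theta_j$. This gives $\Delta_{j+1}\le\Delta_j^3$. After $i$ more steps the error is at most $2^{-3^ik_*}$. ∎

For the lower bound fix the number $k$ of steps and let $x_i:=3+i/(4k)$, $0\le i\le4k$. Let $\boldsymbol\Lambda$ be diagonal, with one entry $\lambda$ uniformly distributed in $[1,2]$ and with each $x_i$ repeated $r>3sk$ times. Put $\boldsymbol A:=\boldsymbol U\boldsymbol\Lambda\boldsymbol U^T$ with an independent Haar distributed orthogonal matrix $\boldsymbol U$. We may assume that shifts avoid the $x_i$, since there the inertia is known in advance and no solution is returned.

Let $\boldsymbol V$ be an independent standard Gaussian matrix with $sk$ columns, and define

$$q_j(x):=\prod_{a\le j}(x-\mu_a),\qquad\mathcal R_j:=\{P/q_j^2:\deg P\le4j\},\qquad\boldsymbol\Gamma(\rho):=\boldsymbol V^T\rho(\boldsymbol\Lambda)\boldsymbol V .$$

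The next lemma says that the projected matrices contain everything a method can learn. It is a rational counterpart of the reduction to block Krylov methods by Chewi et al. [4].

**Lemma 9:** *A method with $k$ block steps of width $s$ can be simulated by a randomized procedure that, after choosing $\mu_j$, is told only the sign of $\lambda-\mu_j$ and the matrices $\boldsymbol\Gamma(\rho)$, $\rho\in\mathcal R_j$. The joint distribution of $\lambda$ and the output is the same.*

**Proof:** The sign determines the inertia. We generate $\boldsymbol U$ only as far as it is needed. The procedure keeps a subspace $\mathcal S$, initially $\{\boldsymbol 0\}$, and a linear isometry $\iota$ on $\mathcal S$. The invariant is that, given $\boldsymbol\Lambda$ and everything generated so far, $\boldsymbol U$ is a uniformly distributed orthogonal extension of $\iota$.

Suppose the method submits a column $\boldsymbol x\notin\iota\mathcal S$. Then $\boldsymbol U^T$ maps its normalized component orthogonal to $\iota\mathcal S$ to a uniform unit vector of $\mathcal S^\perp$. For this vector the procedure takes the normalized projection onto $\mathcal S^\perp$ of an unused column of $\boldsymbol V$, and it extends $\iota$ accordingly.

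Now $\boldsymbol x\in\iota\mathcal S$, and the procedure must return $\boldsymbol U\boldsymbol z$ for $\boldsymbol z=\boldsymbol\Lambda\iota^{-1}\boldsymbol x$ and for $\boldsymbol z=(\boldsymbol\Lambda-\mu_j\boldsymbol I)^{-1}\iota^{-1}\boldsymbol x$. If $\boldsymbol z\notin\mathcal S$, then $\boldsymbol U$ maps its normalized component orthogonal to $\mathcal S$ to a uniform unit vector of $(\iota\mathcal S)^\perp$. The procedure draws this vector itself and extends $\iota$. In either case it returns $\iota\boldsymbol z$.

Both operations sample from the correct conditional distribution and preserve the invariant. By induction, during the first $j$ steps every vector of $\mathcal S$ has the form

$$\sum_lP_l(\boldsymbol\Lambda)\,q_j(\boldsymbol\Lambda)^{-1}\boldsymbol V\boldsymbol e^l,\qquad\deg P_l\le2j .$$

The procedure stores the polynomials instead of the vectors. It needs only their inner products, which are sums of entries of matrices $\boldsymbol\Gamma(\rho)$ with $\rho\in\mathcal R_j$. ∎

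**Theorem 10:** *For every $s\ge1$ there is a constant $C_s$ such that, for $n\ge2$ and $1\le b\le n$, every method that computes $b$ bits needs at least $K(n,b)-C_s$ block steps of width $s$.*

**Proof:** We may assume that $n$ is large in terms of $s$, and that the method makes exactly $k$ steps with $1\le k\le L$. Take $r:=\lfloor(n-1)/(4k+1)\rfloor$ in the construction above, and fill up to order $n$ with a known diagonal block $4\boldsymbol I$. Then $r^{-1/2}\le L\,2^{-k_*^2}$. We apply Lemma 9, write $\mu_{k+1}$ for the output, and put $d_a:=\min\{1,|\lambda-\mu_a|\}$.

*A Gaussian model.* We have

$$\boldsymbol\Gamma(\rho)=\rho(\lambda)\,\boldsymbol\xi\boldsymbol\xi^T+\sum_i\rho(x_i)\boldsymbol B_i .$$

Here $\boldsymbol\xi\in\mathbb R^{sk}$ is standard Gaussian, and the $\boldsymbol B_i$ are independent Wishart matrices with $r$ degrees of freedom.

Call a symmetric matrix GOE if its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ elsewhere. We use Theorem 4 of [3]: if $r/D^3\to\infty$, then the total variation distance between a Wishart matrix of order $D$ with $r$ degrees of freedom and $r\boldsymbol I+\sqrt r\,\mathrm{GOE}$ tends to zero.

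The $\boldsymbol B_i$ are distributed like the diagonal blocks of one Wishart matrix of order $D=(4k+1)sk$. So we may replace them by independent matrices $r\boldsymbol I+\sqrt r\,\mathrm{GOE}$, at a cost of $o(1)$ in all probabilities. On data that could not occur before, the procedure may act arbitrarily. After fixing its random numbers, it is deterministic and succeeds with probability at least $2/3-o(1)$.

The spaces $\mathcal R_j$ are nested. Choose successively bases $\rho_0,\dots,\rho_{4j}$ that are orthonormal for $\sum_i\rho(x_i)\tilde\rho(x_i)$. The data after $j$ steps are then equivalent to the signs and the matrices

$$\boldsymbol Y_l=r^{-1/2}\rho_l(\lambda)\,\boldsymbol\xi\boldsymbol\xi^T+\boldsymbol Z_l,\qquad0\le l\le4j .$$

Each $\rho_l$ is determined by earlier data and is orthogonal to its predecessors. Therefore the $\boldsymbol Z_l$ are independent GOE matrices, independent of $(\lambda,\boldsymbol\xi)$. With $Y:=(\boldsymbol Y_0,\dots,\boldsymbol Y_{4j})$, the density of $(\lambda,\boldsymbol\xi,Y)$ is

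$$F_j=\mathrm{const}\cdot\exp\Bigl(-\tfrac12\|\boldsymbol\xi\|_2^2-\tfrac14\sum_{l\le4j}\bigl\|\boldsymbol Y_l-r^{-1/2}\rho_l(\lambda)\boldsymbol\xi\boldsymbol\xi^T\bigr\|_F^2\Bigr),\qquad\lambda\in[1,2]. \tag{11}$$

For fixed $Y$ the signs divide $[1,2]$, up to finitely many points, into at most $2^j$ intervals, which we call *cells*. On a cell the shifts $\mu_1,\dots,\mu_{j+1}$ and the functions $\rho_0,\dots,\rho_{4j}$ do not depend on $\lambda$.

Write $\rho_l=P_l/q_j^2$ for $l\le4j$. We claim that

$$\frac{|P_l(x)|+|P_l'(x)|}{q_j(\lambda)^2}\le C^j\prod_{a\le j}d_a^{-2}\qquad(1\le x\le2,\ j\ge1). \tag{12}$$

Indeed, $|\rho_l(x_i)|\le1$ and $|x_i-\mu_a|\le4|\lambda-\mu_a|/d_a$. So $|P_l(x_i)|/q_j(\lambda)^2\le16^j\prod d_a^{-2}$. Among the $x_i$ there are $4j+1$ equidistant points with spacing at least $1/(8j)$. Lagrange interpolation at these points extends the bound to the complex disc $|x|\le3$, at the cost of a factor $(28e)^{4j}$. Cauchy's estimate gives (12).

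*The initial phase.* Let $k_0:=\lfloor k_*\rfloor-C_0$ with a large integer constant $C_0$, and let $j:=\min\{k,k_0\}$. Denote by $\mathbb P_0$ the law obtained from (11) by deleting the terms $r^{-1/2}\rho_l(\lambda)\boldsymbol\xi\boldsymbol\xi^T$.

Under $\mathbb P_0$ the data $Y$ are independent of $\lambda$. For fixed $Y$ the shift $\mu_a$ takes at most $2^{a-1}$ values. Hence $\mathbb P_0(d_a\le2^{-a-t})\le2^{-t}$ for $t\ge0$, and $(\log(1/d_a)-a)^+$ has expectation at most $2$. By Markov's inequality the event

$$E:\qquad\sum_{a\le j}\bigl(\log(1/d_a)-a\bigr)^+\le20k_0,\qquad\|\boldsymbol\xi\|_2^2+\sum_{l\le4j}\|\boldsymbol Y_l\|_F^2\le L^4$$

has $\mathbb P_0(E)\ge0.9-o(1)$. On $E$ we have

$$r^{-1/2}\prod_{a\le j}d_a^{-2}\le L\,2^{-k_*^2+k_0^2+41k_0}\le L\,2^{(41-C_0)k_*},\qquad\min_{a\le j}d_a\ge2^{-21k_0}. \tag{13}$$

By (12), every deleted term has norm at most $2^{-k_*}$ on $E$ if $C_0$ is large. This is smaller than any fixed power of $1/L$ for large $n$. So the quotient of the two densities is $1+o(1)$ uniformly on $E$. In particular $\mathbb P(E)\ge0.9-o(1)$.

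Suppose $k\le k_0$. For fixed $Y$ the output takes at most $2^k$ values, so it is correct with $\mathbb P_0$-probability at most $2^{k+1-b}$. Therefore

$$2/3-o(1)\le0.1+(1+o(1))\,2^{k+1-b}.$$

This gives $k\ge b-2$, which proves the theorem in this case.

*The cubic phase.* Now let $k>k_0$. With a large constant $C_3$ define, for $k_0\le j\le k$,

$$D_{k_0}:=21k_0,\qquad D_{j+1}:=3D_j+2(C_3+1)j,\qquad t_j:=2^{-D_j-C_3j}.$$

Consider the events

$$E_j:\quad r^{-1/2}\prod_{a\le j}d_a^{-2}\le2^{D_j}\ \text{ and }\ \min_{a\le j}d_a\ge2^{-D_j},$$

$$H_j:\quad\|\boldsymbol\xi\|_2^2+\sum_{l\le4j}\|\boldsymbol Z_l\|_F^2\le L^4\ \text{ and }\ 1+\tfrac1L\le\lambda\le2-\tfrac1L .$$

By (13), $\mathbb P(E_{k_0})\ge0.9-o(1)$. The events $H_j$ decrease with $j$, and $\mathbb P(H_k)=1-o(1)$. We show that

$$\mathbb P\bigl(E_j\cap H_j\cap\{|\lambda-\mu_{j+1}|<2^{-j}t_j\}\bigr)\le2^{1-j}. \tag{14}$$

Fix $Y$ and a cell $I$. Take $(\lambda,\boldsymbol\xi)$ with $\lambda\in I$ for which $E_j\cap H_j$ holds, and let $|t|\le t_j$. Then $\lambda+t\in I$. Replace

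$$(\lambda,\boldsymbol\xi)\quad\text{by}\quad(\lambda+t,\ \alpha\boldsymbol\xi),\qquad\alpha:=\frac{q_j(\lambda+t)}{q_j(\lambda)}=1+O(j2^{-C_3j}).$$

The term $r^{-1/2}\rho_l(\lambda)\boldsymbol\xi\boldsymbol\xi^T$ in (11) changes by

$$r^{-1/2}\,\frac{P_l(\lambda+t)-P_l(\lambda)}{q_j(\lambda)^2}\,\boldsymbol\xi\boldsymbol\xi^T .$$

By (12) this has norm at most $C^j2^{-C_3j}L^4\le2^{-j}L^4$. Since $j\ge k_0$, the density (11) changes by a factor $1+o(1)$. The Jacobian $\alpha^{sk}$ of $\boldsymbol\xi\mapsto\alpha\boldsymbol\xi$ is $1+o(1)$ as well.

Let $\pi(\lambda):=\int F_j\,d\boldsymbol\xi$, and let $\pi^*(\lambda)$ be the same integral restricted to $E_j\cap H_j$. Whenever $\pi^*(\lambda)>0$, we have shown that $\pi^*(\lambda)\le2\pi(\lambda+t)$ for all $|t|\le t_j$. Averaging over $t$ gives

$$\pi^*(\lambda)\le t_j^{-1}\int_I\pi\qquad(\lambda\in I).$$

On $I$ the number $\mu_{j+1}$ is constant. So the integral of $\pi^*$ over those $\lambda\in I$ with $|\lambda-\mu_{j+1}|<2^{-j}t_j$ is at most $2^{1-j}\int_I\pi$. Summing over the cells and integrating over $Y$ proves (14).

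If $E_j$ holds and $|\lambda-\mu_{j+1}|\ge2^{-j}t_j$, then $E_{j+1}$ holds by the definition of $D_{j+1}$. Summing (14) over $k_0\le j\le k$, we find that with probability at least $0.9-o(1)$ the final error is at least $2^{-k}t_k\ge2^{-D_{k+1}}$. Since the procedure succeeds with probability at least $2/3-o(1)$, it follows that

$$b\le D_{k+1}\le C\,k_*\,3^{k-k_0}.$$

Together with $k>k_0$ this yields $k\ge k_*+\log_3^+(b/k_*)-C$. ∎

Theorems 8 and 10 together prove (2).

## 6 Concluding remarks

Among the methods of Section 2, the projection method of [9] with a compulsory bisection step is optimal up to a constant factor whenever $g\le C\log n$ and $g+\sqrt{\log n}\le b\le2^n$. Part (i) of the algorithm extends this to arbitrarily small gaps. For a fixed gap and relative error $1/n$ the method takes $O(\sqrt{\log n})$ steps. If each step is carried out by a superfast solver in $O(n\log^2n)$ operations, as proposed in [9], the total is $O(n\log^{5/2}n)$. No method of this class gets by with a number of steps that is bounded independently of $n$.

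All statements concern exact arithmetic and the worst case, and the lower bounds count shifts rather than arithmetic operations. Theorem 1 does not cover methods that read the entries of $\boldsymbol T$, the Yule–Walker vectors or the individual pivots, nor methods that separate the even and odd spectrum as in [12]. Theorem 10 allows full vector information and randomization, but it concerns general symmetric matrices with a fixed gap.
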